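# Complete gradient covariance and score calibration in micro-batch contrastive learning: a finite-batch analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** InfoNCE is usually trained with in-batch negatives, which makes the gradients of different anchors dependent. Zhao, Duan, Ying and Dong expanded the bias and covariance of one anchor's gradient, with its positive pair fixed and the number of negatives tending to infinity. We treat the complete gradient of $B$ i.i.d. pairs, for every $B\ge2$. Under a second-moment condition, we enclose its covariance between two matrices that agree up to $O(B^{-2})$, and we identify their common leading term. Suppose also that the pair law has a positive density with respect to the product of its marginals, and that for each anchor the exponentiated score is proportional to this density within a factor $\Lambda$. Then $B$ times the covariance is at most an explicit constant $\kappa(\Lambda)$ times the second moment of one anchor's gradient, and no smaller constant works for all $B$. Relative to the softmax Fisher matrix, the best such constant equals $\Lambda$ for $\Lambda\le1.9$ and is always within $1/(3\Lambda^2)$ of $\Lambda+(\Lambda-2)_+^2/(3\Lambda)$. These constants depend on the temperature only through $\Lambda$. Given in addition a bound on the normalized weights, we obtain an optimal bias bound at each batch size.

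**Keywords:** contrastive learning; micro-batch; in-batch negatives; gradient covariance; Efron–Stein inequality

**Mathematics Subject Classification:** 60E15, 68T07, 90C15

## 1. Introduction

Contrastive methods based on the InfoNCE loss [2], such as CLIP [3], learn by matching each anchor to its own target within a batch. Each target is therefore used once as a positive and $B-1$ times as a negative. When memory forces $B$ to be small, the noise of the resulting gradient becomes a central concern.

Zhao et al. [1, Theorem 3.2] studied one anchor with $M=B-1$ negatives. Under a third-moment condition, and with a fixed distribution of target embeddings, they found the $1/M$ terms of the conditional bias and covariance of its gradient. They point out two limitations. The result is asymptotic, and its covariance is not that of the stochastic gradient used in training.

Other work addresses the first limitation. Bounds on the finite-negative error of the loss appear in [4, 5], and gradient bias and large-batch consistency are studied in [6, 7]. One anchor's gradient is a self-normalized importance sampling estimate with one fixed sample [8], and finite-sample bounds for such estimates and their relatives are given in [9–11]. Ma and Collins [12] proved consistency and bounded the efficiency loss when each example has its own negatives. These results do not quantify the dependence between anchors that share negatives. Without that, one can only say that the batch gradient is no noisier than one anchor's gradient, a bound that does not decay with $B$.

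This paper addresses both limitations together. Its contributions are the following.

- For any pair law with square-integrable score gradients, we bound the complete covariance from both sides at every $B\ge2$. We also expand it with an $O(B^{-2})$ remainder (Theorem 3.2). Both encoders may be trained.
- For pair laws with a positive density, we bound the complete covariance by a single-anchor expectation involving the ratio of the model odds to the Bayes odds (Theorem 4.3).
- For scores calibrated within a factor $\Lambda$, we find the optimal batch-independent constant relative to one anchor's second moment. Relative to the softmax Fisher matrix, we find it exactly for $\Lambda\le1.9$ and within $1/(3\Lambda^2)$ otherwise (Theorems 4.5 and 5.2). With bounded normalized weights, we also give an optimal bias bound (Theorem 4.6).

To our knowledge, these covariance bounds are new. The Efron–Stein inequality [13, 14] and the Hájek projection [15] are classical. Treating one draw from each of several laws as a stratified sample from their mixture is an idea from reverse logistic regression [16] and multiple importance sampling [17].

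## 2. Preliminaries

Let $(x_1,t_1),\dots,(x_B,t_B)$, $B\ge2$, be i.i.d. pairs in standard Borel spaces, with law $P$ and marginals $p_X,p_T$. Write $\mathbf t=(t_1,\dots,t_B)$ and $M=B-1$. The score $s_\theta(x,t)\in[-1,1]$ is the inner product of two unit embeddings, each of which may depend differentiably on $\theta$. Fix $\theta$ and a temperature $\tau>0$, and put

$$U(x,t)=e^{s_\theta(x,t)/\tau},\qquad h(x,t)=\tau^{-1}\nabla_\theta s_\theta(x,t).$$

We assume throughout that

$$\mathbb E\|h(x_1,t_1)\|^2+\mathbb E\|h(x_1,t_2)\|^2<\infty. \tag{2.1}$$

For any anchor $x$, define

$$w_j(x)=\frac{U(x,t_j)}{\sum_kU(x,t_k)},\qquad \bar h(x)=\sum_jw_j(x)h(x,t_j),\qquad y_j(x)=h(x,t_j)-\bar h(x).$$

The loss of anchor $i$ is $-\log w_i(x_i)$. Its gradient and the **complete gradient** are

$$g_i=-y_i(x_i),\qquad G_B=\frac1B\sum_{i=1}^Bg_i. \tag{2.2}$$

The gradient analyzed in [1] is $g_1$. As in that paper, $\mathbb E_-$ and $\operatorname{Cov}_-$ denote moments conditional on $(x_1,t_1)$. The infinite-negative gradient is $g_\infty=r(x_1)-h(x_1,t_1)$, where

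$$\mu(x)=\int U(x,t)\,p_T(dt),\qquad \pi_x(dt)=\frac{U(x,t)}{\mu(x)}p_T(dt),\qquad r(x)=\int h(x,t)\,\pi_x(dt).$$

We compare $\operatorname{Cov}(G_B)$ with the single-anchor second moment and the **softmax Fisher matrix**,

$$\Sigma_B=\mathbb E[g_1g_1^\top],\qquad H_B=\mathbb E\sum_jw_j(x_1)\,y_j(x_1)y_j(x_1)^\top. \tag{2.3}$$

The symbol $\preceq$ compares quadratic forms. In every proof we project $h$ on a fixed unit vector and so treat it as a scalar.

We use two standard inequalities. Let $F$ be a square-integrable function of independent variables $Y_1,\dots,Y_B$, and let $F_j$ be any square-integrable function of the variables other than $Y_j$. Then

$$\sum_j\operatorname{Var}\big(\mathbb E[F\mid Y_j]\big)\le\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2. \tag{2.4}$$

The first is the projection inequality [15]. The second is the Efron–Stein inequality [14, Theorem 3.1].

## 3. Theoretical diagnosis: covariance of the complete gradient

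A pair affects the batch through its own gradient and through its target's role as a negative. To measure the second effect, let $\bar h^{(j)}(x)$ be the softmax average computed without $t_j$. Since $\bar h=w_jh(\cdot,t_j)+(1-w_j)\bar h^{(j)}$,

$$\bar h-\bar h^{(j)}=w_j\big(h(\cdot,t_j)-\bar h^{(j)}\big)=\frac{w_j}{1-w_j}\,y_j. \tag{3.1}$$

Define

$$n_j=\sum_{i\ne j}\mathbb E\big[\bar h(x_i)-\bar h^{(j)}(x_i)\mid\mathbf t\big],\qquad \xi_j=g_j+n_j. \tag{3.2}$$

These variables are square-integrable by (2.1).

**Lemma 3.1** (Deletion of one pair). *Let $S=\sum_ig_i$, and let $S^{(j)}$ be the corresponding sum for the batch with pair $j$ deleted. Then*

$$\mathbb E\big[S-S^{(j)}\mid\mathbf t,x_j\big]=\xi_j.$$

*Proof.* We have $S-S^{(j)}=g_j+\sum_{i\ne j}\big(\bar h(x_i)-\bar h^{(j)}(x_i)\big)$. The term $g_j$ is a function of $(\mathbf t,x_j)$. Given $\mathbf t$, the anchors are independent, so the remaining sum has conditional mean $n_j$. □

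**Theorem 3.2** (Complete covariance at every batch size). *Assume (2.1). For every pair law and every $B\ge2$,*

$$\operatorname{Cov}(\mathbb E_-\xi_1)\preceq B\operatorname{Cov}(G_B)\preceq\operatorname{Cov}(\xi_1)=\operatorname{Cov}(\mathbb E_-\xi_1)+\mathbb E\operatorname{Cov}_-(\xi_1). \tag{3.3}$$

*Moreover, put*

$$n_\infty(t)=\int\frac{U(x,t)}{\mu(x)}\big(h(x,t)-r(x)\big)\,p_X(dx).$$

*Both ends of (3.3) equal $\operatorname{Cov}(g_\infty+n_\infty(t_1))+O(B^{-1})$. Hence*

$$\operatorname{Cov}(G_B)=\frac1B\operatorname{Cov}\big(g_\infty+n_\infty(t_1)\big)+O(B^{-2}). \tag{3.4}$$

*The remainders are in operator norm, with constants depending only on $\tau$ and the moments in (2.1).*

*Proof.* **Upper bound.** Put $F=\mathbb E[S\mid\mathbf t]$. The $g_j$ are independent given $\mathbf t$, so

$$\operatorname{Var}S=\sum_j\mathbb E\operatorname{Var}(g_j\mid\mathbf t)+\operatorname{Var}F. \tag{3.5}$$

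The variable $F_j=\mathbb E[S^{(j)}\mid\mathbf t]+\mathbb E\xi_j$ does not depend on $t_j$. By Lemma 3.1, $F-F_j=\mathbb E[\xi_j\mid\mathbf t]-\mathbb E\xi_j$. Thus (2.4) gives

$$\operatorname{Var}F\le\sum_j\operatorname{Var}\big(\mathbb E[\xi_j\mid\mathbf t]\big).$$

Since $n_j$ is a function of $\mathbf t$, we have $\operatorname{Var}(g_j\mid\mathbf t)=\operatorname{Var}(\xi_j\mid\mathbf t)$. Substitution in (3.5) gives $\operatorname{Var}S\le B\operatorname{Var}\xi_1$.

**Lower bound.** The sum $S^{(1)}$ is independent of the first pair, so Lemma 3.1 gives $\mathbb E_-S=\mathbb ES^{(1)}+\mathbb E_-\xi_1$. The projection inequality, applied to the $B$ pairs, gives $\operatorname{Var}S\ge B\operatorname{Var}(\mathbb E_-\xi_1)$. This proves (3.3).

**Expansion.** Write $U_{ij}=U(x_i,t_j)$, $\mu_i=\mu(x_i)$, $\tilde h_{ij}=h(x_i,t_j)-r(x_i)$ and $\mathcal F_i=\sigma(x_i,t_i,t_1)$. Each $\tilde h_{ij}$ is in $L^2$, because $e^{-1/\tau}\le U\le e^{1/\tau}$. Call a variable $Y$ *$i$-small* if

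$$\|Y\|_{L^2}=O(B^{-1/2})\quad\text{and}\quad\big\|\mathbb E[Y\mid\mathcal F_i]\big\|_{L^2}=O(B^{-1}).$$

For $J=\{1,\dots,B\}$ or $J=\{2,\dots,B\}$, put

$$Z=\sum_{j\in J}U_{ij},\qquad N=\sum_{j\in J}U_{ij}\tilde h_{ij},\qquad \delta=\frac Z{M\mu_i}-1,\qquad \epsilon=\frac{M\mu_i}Z-1=-\delta+\frac{\delta^2}{1+\delta}.$$

Given $\mathcal F_i$, all but at most two terms of $Z$ are i.i.d. with mean $\mu_i$, and all but at most two terms of $N$ are i.i.d. with mean zero. Hence $N/(M\mu_i)$ is $i$-small. Also $1+\delta$ is bounded above and away from zero, so

$$|\epsilon|\le C,\qquad \mathbb E[\epsilon^2\mid\mathcal F_i]\le C/B,\qquad |\mathbb E[\epsilon\mid\mathcal F_i]|\le C/B.$$

It follows that $Y\epsilon$ is $i$-small if $Y$ is $\mathcal F_i$-measurable with bounded $L^2$ norm. By conditional Cauchy–Schwarz, $Y\epsilon$ is also $i$-small if $Y$ is. In particular, $N/Z=(1+\epsilon)N/(M\mu_i)$ is $i$-small.

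For $i=1$, this shows that $g_1-g_\infty$ is $1$-small. For $i\ge2$, it shows that $\bar h^{(1)}(x_i)-r(x_i)$ is $i$-small. Taking $\epsilon$ for the full index set, (3.1) gives

$$M\big(\bar h-\bar h^{(1)}\big)(x_i)=\frac{U_{i1}}{\mu_i}(1+\epsilon)\Big(\tilde h_{i1}-\big(\bar h^{(1)}(x_i)-r(x_i)\big)\Big)=A_i+R_i,$$

where $A_i=U_{i1}\tilde h_{i1}/\mu_i$ and $R_i$ is $i$-small. Thus $n_1=M^{-1}\sum_{i\ge2}\mathbb E[A_i+R_i\mid\mathbf t]$.

Given the first pair, the variables $\mathbb E[A_i\mid\mathbf t]$, $i\ge2$, are i.i.d. with mean $n_\infty(t_1)$. Moreover, $\mathbb E_-\mathbb E[R_i\mid\mathbf t]=\mathbb E[R_i\mid t_1]$ has $L^2$ norm $O(B^{-1})$. So $n_1-n_\infty(t_1)$ is $1$-small.

Therefore $\xi_1$ is the $\mathcal F_1$-measurable variable $g_\infty+n_\infty(t_1)$ plus a $1$-small variable. This gives $\mathbb E\operatorname{Var}_-\xi_1=O(B^{-1})$ and $\operatorname{Var}(\mathbb E_-\xi_1)=\operatorname{Var}(g_\infty+n_\infty(t_1))+O(B^{-1})$. □

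**Analysis.** The bounds (3.3) use the two kinds of quantity studied in [1], a conditional mean and a conditional covariance. They apply them to $g_1+n_1$ in place of $g_1$.

If each anchor had its own independent negatives, the batch covariance would be $\operatorname{Cov}(g_1)/B$. The conditional covariance in [1] would contribute only $O(B^{-2})$ to it. Sharing negatives changes the $1/B$ term through $n_\infty$, an effect that the single-anchor expansion cannot detect.

The remainder constant obtained in (3.4) grows exponentially in $1/\tau$. The next section therefore works with the finite-batch inequality (3.3).

## 4. Finite-batch bounds via score calibration

From now on assume that

$$P(dx,dt)=q(x,t)\,p_X(dx)\,p_T(dt),\qquad q>0. \tag{4.1}$$

This excludes deterministic one-to-one pairings, to which Theorem 3.2 still applies.

**Definition 4.1** (Bayes weights and odds ratio). Put

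$$a_j(x)=\frac{q(x,t_j)}{\sum_kq(x,t_k)},\qquad \rho_j(x)=\frac{w_j(x)/(1-w_j(x))}{a_j(x)/(1-a_j(x))},\qquad \rho=\rho_1(x_1).$$

Here $a_j(x)$ is the posterior probability that $t_j$ is the partner of $x$. Thus $\rho$ compares the model's odds on the true pair with the Bayes odds.

**Definition 4.2** (Calibration). For $\Lambda\ge1$, the score is *$\Lambda$-calibrated* if there is a function $\ell>0$ such that, almost everywhere,

$$\ell(x)\le q(x,t)/U(x,t)\le\Lambda\,\ell(x).$$

The case $\Lambda=1$ is the Bayes-optimal InfoNCE score [2, 12]. The first bound does not require calibration.

**Theorem 4.3** (Odds-weighted covariance bound). *Assume (2.1) and (4.1). For $0<\nu<2$, let*

$$\varphi_\nu(u)=1+\frac{(u-\nu)^2}{\nu(2-\nu)}.$$

*Then, for every $B\ge2$, we have $\xi_1=g_1-\mathbb E[\rho g_1\mid\mathbf t]$ and*

$$B\operatorname{Cov}(G_B)\preceq\mathbb E\big[\varphi_\nu(\rho)\,g_1g_1^\top\big]. \tag{4.2}$$

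*The quadratic form on the right may be infinite.*

*Proof.* Given $\mathbf t$, the anchor $x_i$ has law $q(x,t_i)p_X(dx)$. By (3.1),

$$n_1=\int\Big(\sum_{i\ne1}q(x,t_i)\Big)\frac{w_1y_1}{1-w_1}\,dp_X=\int\rho_1y_1\,q(x,t_1)\,dp_X=-\mathbb E[\rho g_1\mid\mathbf t].$$

Next let $R,Y$ be real random variables with $Y,RY\in L^2$, and put $m=\mathbb E[RY]$. Since $\mathbb E[(R-\nu)Y]=m-\nu\mathbb EY$,

$$\mathbb E\big((R-\nu)Y-(2-\nu)m\big)^2=\mathbb E[(R-\nu)^2Y^2]+\nu(2-\nu)\big(2m\,\mathbb EY-m^2\big).$$

Rearranging gives

$$\mathbb E(Y-m)^2=\mathbb E[\varphi_\nu(R)Y^2]-\frac{\mathbb E\big((R-\nu)Y-(2-\nu)m\big)^2}{\nu(2-\nu)}. \tag{4.3}$$

If the right side of (4.2) is finite, apply (4.3) conditionally on $\mathbf t$ with $(R,Y)=(\rho,g_1)$. This gives $\mathbb E\xi_1^2\le\mathbb E[\varphi_\nu(\rho)g_1^2]$, and (3.3) completes the proof. □

We now define the constants for calibrated scores. Let $\Lambda_*\approx2.769$ be the real root of $\Lambda^3-3\Lambda^2+\Lambda-1$, and put

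$$\kappa(\Lambda)=\begin{cases}1+\dfrac{(\Lambda-\Lambda^{-1})^2}{(\Lambda+\Lambda^{-1})(4-\Lambda-\Lambda^{-1})},&1\le\Lambda\le\Lambda_*,\\[2mm](\Lambda-1)^2,&\Lambda\ge\Lambda_*,\end{cases}$$

$$c(\Lambda)=\Lambda+\frac{(\Lambda-2)_+^2}{3\Lambda},\qquad \eta(\Lambda)=\frac{\mathbf 1\{\Lambda>1.9\}}{3\Lambda^2}.$$

For $\Lambda\ge2$, note that $c(\Lambda)=\frac43(\Lambda-1+\Lambda^{-1})$.

Comparing (4.2) with $H_B$ requires a deterministic inequality that allows a few targets to carry most of the softmax weight.

**Lemma 4.4** (A softmax inequality). *Let $w$ be a positive probability vector of length $B\ge2$, and let $z\in[1,\Lambda]^B$. Put*

$$\bar z=\sum_jw_jz_j,\qquad a_j=\frac{w_jz_j}{\bar z},\qquad \rho_j=\frac{w_j(1-a_j)}{a_j(1-w_j)},\qquad \nu=\max\{1/\Lambda,1/2\}.$$

*If $y\in\mathbb R^B$ satisfies $\sum_jw_jy_j=0$, then*

$$\sum_ja_j\varphi_\nu(\rho_j)y_j^2\le\big(c(\Lambda)+\eta(\Lambda)\big)\sum_jw_jy_j^2.$$

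*Proof.* **Step 1: reduction to two values.** Let $V=\sum_jw_jy_j^2$ and $m_j=\sum_{k\ne j}w_kz_k/(1-w_j)$. Then $\rho_j=m_j/z_j$. After multiplication by $\bar z$, the claim reads

$$\sum_jw_jy_j^2e_j\le(c+\eta)\bar zV,\qquad e_j=z_j+\frac{(m_j-\nu z_j)^2}{\nu(2-\nu)z_j}. \tag{4.4}$$

Fix $w$ and $y$. Each $e_j$ is convex in $z$, because $m_j$ is linear in $z$ and $(u,v)\mapsto u^2/v$ is convex for $v>0$. The right side is linear in $z$. It therefore suffices to treat $z\in\{1,\Lambda\}^B$.

Put $L=\Lambda-1$, $A=\{j:z_j=1\}$ and $s=\sum_{j\notin A}w_j$. Then $\bar z=1+Ls\ge\Lambda s$. For $j\in A$, we have $m_j=1+L\sigma_j$, where $\sigma_j=s/(1-w_j)\in[0,1]$. For $j\notin A$, we have $1\le m_j\le\bar z$.

**Step 2: an inequality for the subset $A$.** We claim that

$$\sum_{j\in A}w_j\sigma_j^2y_j^2\le sV. \tag{4.5}$$

This is trivial if $s=0$. Otherwise put $f_j=\mathbf 1_A(j)\,y_j/(1-w_j)^2$ and

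$$Q=\sum_{j\in A}\frac{w_jy_j^2}{(1-w_j)^2}=\operatorname{Cov}_w(f,y).$$

Using $-2f_jf_k\le f_j^2+f_k^2$, and then $2u-s\le u^2/s$, we obtain

$$\begin{aligned}\operatorname{Var}_wf&=\sum_{j\in A}w_j(1-w_j)f_j^2-\sum_{j,k\in A,\ j\ne k}w_jw_kf_jf_k\\&\le\sum_{j\in A}w_jf_j^2\big(2(1-w_j)-s\big)\le Q/s.\end{aligned}$$

Cauchy–Schwarz gives $Q^2\le VQ/s$. Hence $s^2Q\le sV$, which is (4.5).

Consequently, if $\beta\ge0$, $e_j\le\alpha+\beta\sigma_j^2$ on $A$, and $e_j\le\alpha$ off $A$, then

$$\sum_jw_jy_j^2e_j\le(\alpha+\beta s)V. \tag{4.6}$$

**Step 3: the case $\Lambda\le2$.** Here $\nu=1/\Lambda$ and

$$e_j=z_j+\frac{(\Lambda m_j-z_j)^2}{(2\Lambda-1)z_j}.$$

Put $\gamma=\Lambda L^2s^2/(2\Lambda-1)\le\Lambda L^2$. Off $A$, the bound $0\le m_j-1\le Ls$ gives $e_j\le\Lambda+\gamma$. On $A$, Cauchy–Schwarz gives

$$(L+\Lambda L\sigma_j)^2\le(L+\Lambda)(L+\Lambda L^2\sigma_j^2).$$

Since $L+\Lambda=2\Lambda-1$, it follows that

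$$e_j\le\Lambda+\Lambda L^2\sigma_j^2\le\Lambda+\gamma+(\Lambda L^2-\gamma)\sigma_j^2.$$

Apply (4.6) with $\alpha=\Lambda+\gamma$ and $\beta=\Lambda L^2-\gamma$. Then

$$\alpha+\beta s-\Lambda\bar z=\Lambda Ls\Big[L-1+\frac{Ls(1-s)}{2L+1}\Big]\le\Lambda Ls\Big[L-1+\frac L{4(2L+1)}\Big].$$

The last bracket increases with $L$. It is negative at $L=0.9$ and equals $1/12$ at $L=1$. Since $\Lambda Ls\le\bar z$ and $1/12\le1/(3\Lambda^2)$, this proves (4.4).

**Step 4: the case $\Lambda\ge2$.** Here $\nu=1/2$ and $\frac34e_j=z_j-m_j+m_j^2/z_j$. Put

$$\gamma=\Lambda^{-1}\min\{L,\ \bar z(\Lambda-\bar z)\}\in[0,L/2].$$

Off $A$, concavity of $m(\Lambda-m)$ on $[1,\bar z]$ gives $\frac34e_j\le\Lambda-\gamma$. On $A$, the inequality $L(1-\sigma_j)\ge\gamma(1-\sigma_j^2)$ gives

$$\tfrac34e_j=1+L\sigma_j+L^2\sigma_j^2\le\Lambda-\gamma+(L^2+\gamma)\sigma_j^2.$$

By (4.6),

$$\tfrac34\sum_jw_jy_j^2e_j\le\big(\Lambda+L^2s-\gamma(1-s)\big)V.$$

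On the other hand, $\frac34c(\Lambda)\bar z=\Lambda+L^2s-(1-s)L/\Lambda$. Put $u=L(1-s)$, so that $L-\bar z(\Lambda-\bar z)=Ls(1-u)$. The difference between the two coefficients is

$$(1-s)\Big(\frac L\Lambda-\gamma\Big)=\frac{s\,u(1-u)_+}{\Lambda}\le\frac s{4\Lambda}\le\frac{\bar z}{4\Lambda^2}.$$

Multiplying by $4/3$ proves (4.4). □

**Theorem 4.5** (Covariance under calibration). *Assume (2.1) and (4.1), and let the score be $\Lambda$-calibrated. For every $B\ge2$,*

$$\operatorname{Cov}(G_B)\preceq\frac{\kappa(\Lambda)}B\,\Sigma_B \tag{4.7}$$

*and*

$$\operatorname{Cov}(G_B)\preceq\frac{c(\Lambda)+\eta(\Lambda)}B\,H_B\preceq\frac{4\Lambda}{3B}\,H_B. \tag{4.8}$$

*If $\Lambda=1$, then $\mathbb EG_B=0$, $\Sigma_B=H_B$ and*

$$B\operatorname{Cov}(G_B)=H_B-\operatorname{Cov}\big(\mathbb E[g_1\mid\mathbf t]\big). \tag{4.9}$$

*Proof.* Put $z_j=q(x,t_j)/(\ell(x)U(x,t_j))\in[1,\Lambda]$. The quantities $a_j,\rho_j$ of Lemma 4.4 then agree with those of Definition 4.1. In particular, $\rho_j=m_j/z_j\in[1/\Lambda,\Lambda]$.

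For (4.7), take

$$\nu=\min\Big\{\frac{\Lambda+\Lambda^{-1}}2,\ \frac\Lambda{\Lambda-1}\Big\}\in[1,2),$$

with the second entry infinite at $\Lambda=1$. The first entry is the minimum exactly when $\Lambda\le\Lambda_*$. Since $\nu$ does not exceed the midpoint of $[1/\Lambda,\Lambda]$, we have $\varphi_\nu(\rho)\le\varphi_\nu(\Lambda)=\kappa(\Lambda)$. Now apply (4.2).

For (4.8), observe that $(x_1,\mathbf t)$ has density $q(x,t_1)$ with respect to $p_X\otimes p_T^{\otimes B}$. Symmetrizing over the targets gives, for any measurable $\varphi\ge0$,

$$\mathbb E[\varphi(\rho)g_1^2]=\mathbb E\sum_j\big(a_j\,\varphi(\rho_j)\,y_j^2\big)(x_1). \tag{4.10}$$

Indeed, both sides equal the integral of $B^{-1}\sum_jq(x,t_j)\varphi(\rho_j)y_j^2$. Lemma 4.4 and (4.2) give the first inequality in (4.8). The second follows from $\eta\le\Lambda/3$ when $\Lambda\le2$, and from $4\Lambda/3-c(\Lambda)\ge2/3$ when $\Lambda\ge2$.

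If $\Lambda=1$, then $a=w$, so (4.10) gives $\Sigma_B=H_B$. Also,

$$\mathbb E[S\mid\mathbf t]=-\int\sum_jq(x,t_j)y_j(x)\,p_X(dx)=0.$$

Thus $\mathbb EG_B=0$, and (3.5) gives (4.9). □

Sharing negatives does not change the mean gradient. The next result bounds the bias of [1], averaged over positive pairs, at every batch size.

**Theorem 4.6** (Bias under calibration). *Under the assumptions of Theorem 4.5, suppose that $U(x,t)/\mu(x)\le1/p$ almost everywhere, for some $p\in(0,1]$. Put*

$$b_B=\mathbb EG_B-\mathbb Eg_\infty,\qquad H_\infty=\int\operatorname{Cov}_{\pi_x}\big(h(x,\cdot)\big)\,p_X(dx),\qquad \delta_B=\frac{1-(1-p)^B}{Bp}.$$

*Then*

$$b_Bb_B^\top\preceq\delta_B^2\,\frac{(\Lambda-1)^2}{4\Lambda}\,H_\infty. \tag{4.11}$$

*Proof.* Fix $x$ and rescale $U$ so that $\mu(x)=1$. Let $\mathbb E_0$ denote expectation over i.i.d. targets from $p_T$, and let a subscript $j$ denote evaluation at $(x,t_j)$.

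Let $f\in L^2(\pi_x)$ have mean zero. Given the targets, draw independent Bernoulli variables $I_j$ with means $pU_j$. Conditional Cauchy–Schwarz, with $0/0=0$, gives

$$\mathbb E_0\frac{(\sum_jU_jf_j)^2}{B\sum_jU_j}\le\frac1{Bp}\,\mathbb E_0\frac{(\sum_jI_jf_j)^2}{\sum_jI_j}=\delta_B\int f^2\,d\pi_x. \tag{4.12}$$

The equality holds because the $I_j$ are i.i.d. with mean $p$ and, given them, the retained targets are i.i.d. from $\pi_x$.

Now put $f=q/U-1$ and $\tilde h=h-r(x)$. Both have $\pi_x$-mean zero. By symmetry and $\mathbb E_0\sum_jU_j\tilde h_j=0$, the bias given $x$ is

$$\mathbb E_0\Big[\frac{\sum_jq_j}B\cdot\frac{\sum_jU_j\tilde h_j}{\sum_jU_j}\Big]=\mathbb E_0\frac{(\sum_jU_jf_j)(\sum_jU_j\tilde h_j)}{B\sum_jU_j}.$$

By Cauchy–Schwarz and (4.12), its square is at most $\delta_B^2\operatorname{Var}_{\pi_x}(q/U)\operatorname{Var}_{\pi_x}(h)$.

The variable $q/U$ has mean one and lies in an interval $[\ell,\Lambda\ell]$. Its variance is therefore at most $(\Lambda\ell-1)(1-\ell)\le(\Lambda-1)^2/(4\Lambda)$. Jensen's inequality in $x$ completes the proof. □

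Combining the kernel interpretation in [8] with the contraction bound of [11] would give (4.11) with $(2\omega-1)/(2\omega+B-2)$ in place of $\delta_B$, where $\omega=1/p$. As $B\to\infty$, that factor exceeds $\delta_B$ by the ratio $2-p$.

## 5. Extremal models and quantitative analysis

### 5.1. Setup

The following models have a scalar parameter, a frozen target encoder and unit embeddings in $\mathbb R^3$.

**Lemma 5.1** (A rare target). *Let $(R,Y)$ have finite support, with $R\in[1/\Lambda,\Lambda]$, and let $\tau\log\Lambda<1$. There are $\Lambda$-calibrated models, indexed by $\varepsilon\in(0,1)$, for which*

$$\lim_{B\to\infty}\lim_{\varepsilon\to0}\frac1\varepsilon\big(B\operatorname{Var}G_B,\ \Sigma_B,\ H_B\big)=\big(\mathbb E(Y-\mathbb E[RY])^2,\ \mathbb EY^2,\ \mathbb E[RY^2]\big).$$

*Proof.* Let $x=(R,Y)$, and let $t\in\{0,1\}$ be independent of $x$, with $\mathbb P(t=1)=\varepsilon$. Embed the targets $0$ and $1$ as the first and second basis vectors. Embed $x$ as $(0,u,\sqrt{1-u^2})$, where $u=\tau(\log R+\theta Y)$. At $\theta=0$,

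$$q=1,\qquad U(x,0)=1,\quad U(x,1)=R,\qquad h(x,0)=0,\quad h(x,1)=Y.$$

The score is therefore $\Lambda$-calibrated.

If every target is $0$, all gradients and softmax variances vanish. Exactly one target equals $1$ with probability $B\varepsilon+O(\varepsilon^2)$, and several do with probability $O(\varepsilon^2)$. Also $(\mathbb EG_B)^2=O(\varepsilon^2)$.

If only $t_1$ equals $1$, then $g_i=W_iY_i-\mathbf 1\{i=1\}Y_1$, where $W_i=R_i/(B-1+R_i)$. The three inner limits are thus

$$\mathbb E\Big(\sum_iW_iY_i-Y_1\Big)^2,\qquad \mathbb E\Big[(1-W_1)^2Y_1^2+\sum_{i\ge2}W_i^2Y_i^2\Big],\qquad \mathbb E\sum_iW_i(1-W_i)Y_i^2.$$

Since $W_i=R_i/B+O(B^{-2})$ uniformly, the $L^2$ law of large numbers gives the outer limits. □

### 5.2. Optimality of the constants

**Theorem 5.2** (Optimality). *Fix $\Lambda\ge1$. Over all batch sizes, temperatures and models satisfying the assumptions of Theorem 4.5:*

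*(i) The least $C$ for which $B\operatorname{Cov}(G_B)\preceq C\,\Sigma_B$ always holds is $\kappa(\Lambda)$.*

*(ii) The least $C$ for which $B\operatorname{Cov}(G_B)\preceq C\,H_B$ always holds lies in $[c(\Lambda),\,c(\Lambda)+\eta(\Lambda)]$. In particular, it equals $\Lambda$ when $\Lambda\le1.9$.*

*In addition:*

*(iii) For each fixed $B$ and $p$, the constant in (4.11) is optimal over all temperatures and models satisfying the assumptions of Theorem 4.6.*

*Proof.* The upper bounds were proved in Section 4. For the lower bounds in (i) and (ii), we use Lemma 5.1.

Taking $R=\Lambda$ and $Y=1$ gives the ratio $(\Lambda-1)^2$, which proves (i) for $\Lambda\ge\Lambda_*$. Taking $R=1/\Lambda$ and $Y$ a fair sign proves (ii) for $\Lambda\le2$, and (i) for $\Lambda=1$.

For the remaining cases, let $\nu\in(0,2)$ satisfy $1/\Lambda<\nu<\Lambda$ and $\nu\le\Lambda/(\Lambda-1)$. Let $R\in\{1/\Lambda,\Lambda\}$ and $Y=1/(R-\nu)$. The product $RY$ is negative at $R=1/\Lambda$. At $R=\Lambda$ it equals $\Lambda/(\Lambda-\nu)\ge1/(2-\nu)$. We can therefore choose the law of $R$ so that $\mathbb E[RY]=1/(2-\nu)$. The last term of (4.3) then vanishes, and

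$$\mathbb E(Y-\mathbb E[RY])^2=\mathbb E[\varphi_\nu(R)Y^2].$$

For $1<\Lambda\le\Lambda_*$, take $\nu=(\Lambda+\Lambda^{-1})/2$. Then $\varphi_\nu(R)=\kappa(\Lambda)$ at both values of $R$, which proves (i). For $\Lambda>2$, take $\nu=1/2$. Then $\varphi_\nu(R)=c(\Lambda)R$ at both values, which proves (ii).

For (iii), let both marginals be uniform on $\mathbb Z_n$, and let $q$ and $U$ depend only on $t-x$. Let $U=1$ on $\lceil pn\rceil$ residues and $U=\varepsilon$ on the others. Let $q/U=\Lambda\ell$ on a fraction of the first set tending to $1/(\Lambda+1)$, and let $q/U=\ell$ elsewhere. Choose $\ell$ so that $q$ has mean one, and take $h=q/U$.

For small $\tau$, these finite tables are realized by unit embeddings. Send the targets to basis vectors, give anchor $x$ the coordinates $\tau(\log U(x,t)+\theta h(x,t))$, and add one coordinate to normalize.

Let $\varepsilon\to0$. The thinning in (4.12) is exact for weights in $\{0,1/p\}$, so that inequality becomes an equality as $n\to\infty$. The Cauchy–Schwarz step is an equality because $f$ and $\tilde h$ are proportional. The variance of $f$ tends to $(\Lambda-1)^2/(4\Lambda)$. Finally, the conditional bias is the same for every $x$. Thus (4.11) is attained in the limit. □

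### 5.3. The cost of sharing negatives

Table 1 evaluates the formulas of Theorem 5.2.

**Table 1.** Best batch-independent constants for $B\operatorname{Cov}(G_B)$ under $\Lambda$-calibration.

| $\Lambda$ | Relative to $\Sigma_B$ | Relative to $H_B$ |
|---|---|---|
| 1 | 1 | 1 |
| 1.5 | $\approx1.175$ | 1.5 |
| 2 | 1.6 | between 2 and 2.084 |
| 3 | 4 | between 3.111 and 3.149 |
| 10 | 81 | between 12.133 and 12.137 |

With independent negatives for each anchor, $B$ times the batch covariance is $\operatorname{Cov}(g_1)$. Since $a_j\le\Lambda w_j$, (4.10) gives $\operatorname{Cov}(g_1)\preceq\Lambda H_B$. The fair-sign example shows that this constant is optimal.

Measured against $H_B$, sharing negatives therefore has no worst-case cost for $\Lambda\le1.9$ and a strictly positive one for $\Lambda>2$. The cost never exceeds the factor $4/3$, and it tends to $4/3$ as $\Lambda\to\infty$. At $\Lambda=1$, (4.9) shows that sharing cannot increase the covariance in any model or direction.

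## 6. Conclusions

We have extended the single-anchor asymptotic analysis of [1] to the complete in-batch gradient at every batch size. The two-sided covariance bound and its expansion need only second moments. For pair laws with a positive density and $\Lambda$-calibrated scores, the covariance is at most $4\Lambda H_B/(3B)$, even at $B=2$ and at low temperature. The extremal models show that some dependence on calibration is unavoidable.

The constant relative to $\Sigma_B$ is the best one independent of $B$, and the bias constant is optimal at each $B$. Relative to $H_B$, an additive gap of at most $1/(3\Lambda^2)$ remains for $\Lambda>1.9$. We have not determined whether the term $\eta(\Lambda)$ can be removed.

## References

1. Y. Zhao, R. Duan, X. Ying, G. Dong, Gradient perturbation and decoupled probabilistic alignment in micro-batch contrastive learning: a theoretical analysis, *AIMS Math.*, **11** (2026), 26454–26469. https://doi.org/10.3934/math.20261061
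2. A. van den Oord, Y. Li, O. Vinyals, Representation learning with contrastive predictive coding, arXiv:1807.03748.
3. A. Radford, J. W. Kim, C. Hallacy, A. Ramesh, G. Goh, S. Agarwal, et al., Learning transferable visual models from natural language supervision, In: *ICML*, 2021, 8748–8763.
4. T. Wang, P. Isola, Understanding contrastive representation learning through alignment and uniformity on the hypersphere, In: *ICML*, 2020, 9929–9939.
5. N. Whiteley, Similarity search generalisation in contrastive learning with InfoNCE loss, arXiv:2607.09405.
6. Z. Yuan, Y. Wu, Z.-H. Qiu, X. Du, L. Zhang, D. Zhou, et al., Provable stochastic optimization for global contrastive learning: small batch does not harm performance, arXiv:2202.12387.
7. Y. Cai, Z. Zhang, Y. Liu, J. Q. Shi, The geometric mechanics of contrastive representation learning: alignment potentials, entropic dispersion, and cross-modal divergence, arXiv:2601.19597.
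8. A. Olmin, J. Lindqvist, L. Svensson, F. Lindsten, On the connection between noise-contrastive estimation and contrastive divergence, In: *AISTATS*, 2024.
9. S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. M. Stuart, Importance sampling: intrinsic dimension and computational cost, *Statist. Sci.*, **32** (2017), 405–431.
10. G. Cardoso, S. Samsonov, A. Thin, E. Moulines, J. Olsson, BR-SNIS: bias reduced self-normalized importance sampling, arXiv:2207.06364.
11. C. Andrieu, A. Lee, M. Vihola, Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers, *Bernoulli*, **24** (2018), 842–872.
12. Z. Ma, M. Collins, Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency, In: *EMNLP*, 2018.
13. B. Efron, C. Stein, The jackknife estimate of variance, *Ann. Statist.*, **9** (1981), 586–596.
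14. S. Boucheron, G. Lugosi, P. Massart, *Concentration inequalities: a nonasymptotic theory of independence*, Oxford University Press, 2013.
15. J. Hájek, Asymptotic normality of simple linear rank statistics under alternatives, *Ann. Math. Statist.*, **39** (1968), 325–346.
16. C. J. Geyer, Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo, Technical Report 568, School of Statistics, University of Minnesota, 1994.
17. E. Veach, L. J. Guibas, Optimally combining sampling techniques for Monte Carlo rendering, In: *SIGGRAPH*, 1995, 419–428.
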